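\documentclass[11pt, reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\def\b{\mathbb }
\def\phi{\varphi }
\def\eps{\varepsilon }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Hypergroups with a matrix action:\\ Bessel convolutions and compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bessel hypergroups on the cones of positive semidefinite $q\times q$-matrices
over $\b R,\b C,\b H$ carry an action of the full matrix algebra by endomorphisms
which satisfies a distributive law. So do the orbit hypergroups $M_{q,p}/K$ of compact
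groups $K\subset U_p$. We prove a converse for arbitrary second countable hypergroups
with such an action, provided that $q\ge2$. Each of them is either an orbit hypergroup
with $p<q$, or it has a matrix Bessel convolution as its radial part. If its topological
dimension does not exceed that of the cone, then it is an orbit hypergroup or a Bessel
hypergroup. As a consequence, the orbit hypergroups of compact linear groups are
precisely the hypergroups which occur as rank one corners of such structures for
arbitrarily large $q$. For $q\ge3$, the rank one corner is always self-dual.
No smoothness and no property of the dual is assumed.
\end{abstract}

\section{Introduction}

R\"osler \cite{R} constructed continuous series of commutative hypergroups on the
cones $\Pi_q$ of positive semidefinite $q\times q$-matrices over $\b F=\b R,\b C,\b H$,
whose characters are matrix Bessel functions $\mathcal J_\mu$. For generic indices $\mu$
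there is no group behind them. Nevertheless, Voit \cite{V} found that they behave much
like vector spaces. Every $q\times q$-matrix induces an endomorphism, kernels and
quotients follow the rules of linear algebra, and Wishart distributions play the part of
normal distributions. Hazod \cite{Ha} used these endomorphisms for further limit
theorems. In this paper we ask which other hypergroups have these algebraic properties.
It turns out that the properties force either a compact group or a Bessel convolution
to be present.

Let us first look at the group case. By the theorem of F.~Riesz on locally compact vector
spaces, a locally compact module over the matrix algebra $M_q=M_q(\b F)$ is a space
$M_{q,p}$ of $q\times p$-matrices. A closed subgroup $K$ of the unitary group $U_p$ acts
on $M_{q,p}$ from the right. The orbit space $M_{q,p}/K$ is a hypergroup on which $M_q$
still acts by endomorphisms. Addition has now become multivalued, and the distributive
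law survives in the form
\begin{equation}\label{distr}
(a+b)x\in\supp(\delta_{ax}*\delta_{bx})\qquad(a,b\in M_q).
\end{equation}
We call a second countable hypergroup $X\neq\{e\}$ an \emph{$M_q$-hypergroup} if $M_q$
acts continuously on $X$ by endomorphisms such that (\ref{distr}) holds; see
Definition \ref{def}. The Bessel hypergroups are of this kind, and so are products of
$M_q$-hypergroups. The definition involves neither an ambient vector space nor a
differential operator, and it says nothing about characters or moments.

We now describe the results. Let $X$ be an $M_q$-hypergroup with $q\ge2$, and let
$d=\dim_{\b R}\b F$. An invertible matrix $a$ multiplies Haar measures of sets by a power
$\Delta(aa^*)^\mu$ of the determinant, and we call $\mu$ the index of $X$. We
construct a proper equivariant map $G:X\to\Pi_q$ which serves as a Gram matrix, and we show that the
measures with densities proportional to $e^{-\tr G/t}$ form a convolution semigroup. This
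leads to the following alternative (Theorem \ref{structure}).
\begin{enumerate}\itemsep=-1pt
\item[(a)] Either $\mu=dp/2$ with an integer $p<q$, and $X$ is isomorphic with
$M_{q,p}/K$ for a compact group $K\subset U_p$;
\item[(b)] or $2\mu\ge d(q-1)+1$, the function $\mathcal J_\mu$ has a positive product
formula, and the resulting Bessel convolution algebra is an algebra of radial measures
on $X$.
\end{enumerate}
Our main result, Theorem \ref{classification}, turns this into a classification up to the
dimension of the cone:
\begin{quote}
\emph{An $M_q$-hypergroup $X$ with $q\ge2$ and $\dim X\le\dim\Pi_q$ is an orbit hypergroup
$M_{q,p}/K$ or a Bessel hypergroup on $\Pi_q$.}
\end{quote}
Thus $\dim\Pi_q$ is the least dimension in which there are examples other than orbit
hypergroups, and the Bessel hypergroups are the only such examples in this dimension. We
also obtain a characterization of the orbit hypergroups $\b R^p/K$ which does not mention
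groups. They are the hypergroups which occur, for arbitrarily large $q$, as the image of a
rank one projection in an $M_q(\b R)$-hypergroup (Theorem \ref{tannaka}). Finally, this image is
self-dual as soon as $q\ge3$ (Theorem \ref{selfdual}). We do not classify the hypergroups
of type (b) with $\dim X>\dim\Pi_q$, and we do not determine the set of all $\mu$ for which
$\mathcal J_\mu$ has a positive product formula.

Convolutions on the half line which commute with dilations go back to Kingman \cite{K}
and Urbanik \cite{U}; for hypergroups on the half line and their automorphisms see Zeuner
\cite{Z}. In higher rank, \cite{R}, \cite{V}, \cite{Ha} and the survey \cite{RV} start from the
explicit Bessel convolutions. Case (a) is in the spirit of the reconstruction theorems of
Doplicher and Roberts \cite{DR} for tensor categories, of Schrijver \cite{Sc} for tensor
algebras, and of Smith \cite{Sm} for association schemes. The integrality of $p$ is a
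relative of Gindikin's theorem on Riesz measures; see Chapter VII of \cite{FK}. Mendes and
Radeschi \cite{MR1}, \cite{MR2} characterize the algebras of polynomials which belong to
orbit-like partitions of a given Euclidean space. In our setting the Euclidean structure
has to be produced from topological data, and this is the main analytic step. For it we adapt
the determinant argument of Colding and Minicozzi \cite{CM} and Kleiner \cite{Kl} for
harmonic functions, and the blow-up method of Simon \cite{Si}. The convolution semigroups
then come from Maxwell's argument on rotation invariant product measures.

The paper is organized in the following way. Section 2 contains the definitions and
examples, and Section 3 some elementary consequences of the axioms. The Gram map is
constructed in Section 4 and the Gaussian semigroups in Section 5. In Section 6 we prove the
alternative above, and in Section 7 the classification. Section 8 deals with rank one
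corners.

\section{Hypergroups with a matrix action}

We first fix the notation and recall what we need from \cite{FK}, \cite{R}, \cite{BH},
\cite{J}.

\subsection{Bessel convolutions}

The space $M_{q,p}$ of $q\times p$-matrices over $\b F$ carries the scalar product
$(a|b)=\mathfrak R\tr(a^*b)$. Let $\Omega_q$ be the interior of $\Pi_q$. Its dimension is
$n=q+\frac d2q(q-1)$. For $\mu>d(q-1)/2$ and $s\in\Omega_q$ consider the Wishart
distribution
\[ dV_s(r)=\Gamma_{\Omega_q}(\mu)^{-1}\Delta(s)^{-\mu}e^{-(s^{-1}|r)}
\Delta(r)^{\mu-n/q}\,dr .\]
The functions $\phi_t(r):=\mathcal J_\mu(\sqrt t\,r\sqrt t)$ are symmetric in
$r,t\in\Pi_q$. By Proposition XV.2.1 of \cite{FK},
\begin{equation}\label{hankel}
\int\phi_t\,dV_s=e^{-(s|t)},
\end{equation}
where the integral converges absolutely. We call $\mu$ \emph{admissible} if for all
$r,r'\in\Pi_q$ there is a compactly supported probability measure
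$\delta_r*_\mu\delta_{r'}$ on $\Pi_q$ with
\[ \phi_t(r)\phi_t(r')=\int\phi_t\,d(\delta_r*_\mu\delta_{r'})\qquad(t\in\Pi_q).\]
This measure is unique, because integration in $t$ against $V_s$ gives its Laplace transform.
We call $*_\mu$ the \emph{Bessel convolution} of index $\mu$, and a hypergroup of the form
$(\Pi_q,*_\mu)$ a \emph{Bessel hypergroup}.

By \cite{R}, each $\mu>d(q-1/2)$ is admissible and gives a Bessel hypergroup. In this case
$\delta_r*_\mu\delta_s$ is the distribution of
\begin{equation}\label{roesler}
r+s+\sqrt s\,v\sqrt r+\sqrt r\,v^*\sqrt s,
\end{equation}
where $v$ has a positive density on $\{v\in M_q:v^*v<I\}$. In \cite{R} and \cite{V} the
coordinate $\sqrt r$ is used in place of $r$.

\subsection{Hypergroups}

Hypergroups are understood in the sense of \cite{J}, \cite{BH}, with identity $e$ and
involution $x\mapsto\bar x$. We put $\{x\}*\{y\}=\supp(\delta_x*\delta_y)$ and
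\[ f(x*y)=\int f\,d(\delta_x*\delta_y),\qquad P_\nu f(x)=\int f(x*y)\,d\nu(y).\]
If $f$ is continuous, then so is $(x,y)\mapsto f(x*y)$. Products of compact sets are
compact, and $z\in\{x\}*\{y\}$ is equivalent to $y\in\{\bar x\}*\{z\}$. A commutative
hypergroup has a Haar measure $\omega$. It is unique up to a factor, symmetric and of full
support, and it satisfies
$\int f(x*y)g(y)\,d\omega(y)=\int f(y)g(\bar x*y)\,d\omega(y)$. The Plancherel measure on
the dual is denoted by $\pi$. We write $a(\nu)$ for the image of a measure $\nu$ under a
map $a$.

\begin{definition}\label{def}
An \emph{$M_q$-hypergroup} is a second countable hypergroup $X\ne\{e\}$ together with a
continuous map $M_q\times X\to X$, $(a,x)\mapsto ax$, such that for all $a,b\in M_q$ and
$x,y\in X$:
\begin{enumerate}\itemsep=-1pt
\item[(M1)] $a(bx)=(ab)x$, $\ Ix=x$, and $0x=e$;
\item[(M2)] $a(\delta_x*\delta_y)=\delta_{ax}*\delta_{ay}$;
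\item[(M3)] $(a+b)x\in\{ax\}*\{bx\}$.
\end{enumerate}
Isomorphisms of $M_q$-hypergroups are required to commute with the action.
\end{definition}

\begin{examples}
(1) For a closed subgroup $K\subset U_p$, the orbit hypergroup $M_{q,p}/K$ has the
convolution $\delta_{\xi K}*\delta_{\eta K}=\int_K\delta_{(\xi+\eta k)K}\,dk$. It is an
$M_q$-hypergroup under left multiplication.

(2) For $\mu>d(q-1/2)$, the Bessel hypergroup is an $M_q$-hypergroup under
$r\mapsto ara^*$. Axiom (M2) is proved in Section 4 of \cite{V}. For (M3), write
$a\sqrt r=\sqrt{ara^*}\,u$ and $b\sqrt r=\sqrt{brb^*}\,u'$ with $u,u'\in U_q$, and use
(\ref{roesler}) with $v=u'u^*$.
\end{examples}

\section{Corners and Haar measures}

From now on, $X$ is an $M_q$-hypergroup with $q\ge2$. For $t\in\b R$ we write $tx$ instead
of $(tI)x$. Notice that $ae=a(0e)=e$ for all $a$.

\begin{lemma}\label{gauge}
$X$ is commutative, and $\bar x=(-1)x$. There is a continuous function
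$x\mapsto|x|\ge0$ on $X$ which vanishes only at $e$, satisfies $|tx|=t|x|$ for $t\ge0$, and
has compact balls $B_R=\{x:|x|\le R\}$.
\end{lemma}

\begin{proof}
By (M3), $e\in\{x\}*\{(-1)x\}$, and hence $\bar x=(-1)x$. By (M2), the involution is thus a
homomorphism. As it is also an antihomomorphism, $X$ is commutative.

Choose $f\in C_c(X)$ with $0\le f\le1$ and $f=1$ near $e$, and define
$|x|^{-1}=\int_0^\infty f(tx)\,dt$. The sets $t^{-1}\supp f$ shrink to $e$ for
$t\to\infty$. Therefore the integral is positive, finite and continuous on
$X\setminus\{e\}$, and it tends to $\infty$ for $x\to e$. If $|x|\le1$, then
$tx\in\supp f$ for some $t\ge1/2$. So $B_1$ lies in the compact set $[0,2]\cdot\supp f$.
\end{proof}

We identify an $l\times k$-matrix with $k,l\le q$ with the element of $M_q$ obtained by
adding zeros. For the unit matrix $I_k$, the \emph{corner} $X_k:=\{x:I_kx=x\}$ is a closed
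subhypergroup, and each $a\in M_{l,k}$ defines a homomorphism $X_k\to X_l$. We call
\[ Y:=X_1 \]
the \emph{rank one corner}. A row $v\in\b F^q$ maps $X$ to $Y$, and a column maps $Y$ to
$X$. Let $\eps_1,\ldots,\eps_q$ be the unit columns. The points $x_i:=\eps_i^*x\in Y$ are
the \emph{coordinates} of $x$. For $k<q$, $x\in X_k$ and $y\in Y$ we define the probability
measure
\[ x\odot y:=\delta_x*\delta_{\eps_{k+1}y}\]
on $X_{k+1}$. This notation is extended to measures by integration.

\begin{lemma}\label{fibre}
Let $k<q$.
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] $\supp(x\odot y)=\{z\in X_{k+1}:\ I_kz=x,\ z_{k+1}=y\}$.
\item[\rm(2)] If $\omega_k$ and $\omega_1$ are Haar measures of $X_k$ and $Y$, then
$\omega_k\odot\omega_1$ is a Haar measure of $X_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the inclusion $\subset$ follows from (M2). The converse follows from (M3) and
$I_{k+1}=I_k+\eps_{k+1}\eps_{k+1}^*$.

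For (2) put $\nu=\omega_k\odot\omega_1$ and $\mathrm{pr}(z)=(I_kz,z_{k+1})$. For
$x\in X_k$ we have
$\mathrm{pr}(\delta_z*\delta_x)=(\delta_{I_kz}*\delta_x)\otimes\delta_{z_{k+1}}$, and a
similar formula holds for translations by $\eps_{k+1}Y$. Thus
$\mathrm{pr}(\delta_z*\nu)=\omega_k\otimes\omega_1$ for all $z\in X_{k+1}$. In particular
$\nu$ is a Radon measure, and for $0\le f\in C_c(X_{k+1})$ the continuous function
$h=P_\nu f$ is bounded. We have to show that $h$ is constant.

The function $h$ is invariant under translations by $X_k$ and by $\eps_{k+1}Y$. Hence
$P_\sigma h=h$ for $\sigma=\sigma_1\odot\sigma_2$, where we take probability measures
$\sigma_1,\sigma_2$ of full support. By (1), $\sigma$ has full support. We now use the
argument of Choquet and Deny. The set $\{g\in L^\infty:0\le g\le1,\ P_\sigma g=g\}$ is
convex and weak-$*$ compact, and it is stable under $P_{\sigma'}$ for every probability
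measure $\sigma'$. If $\sigma'\le C\sigma$ for some $C$, then $\sigma$ is a proper convex
combination of $\sigma'$ and another probability measure. So $P_{\sigma'}$ fixes the
extreme points of our set, and hence all of its points. Thus $P_{\sigma'}h=h$, and
$\sigma'\to\delta_z$ gives $h(z)=h(e)$.
\end{proof}

Part (1) shows that $x\in\{\eps_1x_1\}*\cdots*\{\eps_qx_q\}$ for all $x$. In particular,
$x\in X_k$ if $x_i=e$ for $i>k$, and $Y\neq\{e\}$.

We fix $\omega_1$ and put $\omega_k=\omega_1\odot\cdots\odot\omega_1$. Dilations are
automorphisms, and so $\omega_1(tA)=t^{2\mu}\omega_1(A)$ for $t>0$ with some real $\mu$,
the \emph{index} of $X$. Comparison of $B_1$ and $B_2$ gives $\mu>0$. The compact group
$U_k$ preserves $\omega_k$. By Lemma \ref{fibre}(2) and the singular value decomposition,
\begin{equation}\label{modulus}
\omega_k(aA)=\Delta(aa^*)^\mu\,\omega_k(A)\qquad(a\in GL(k,\b F)).
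\end{equation}
The index of $M_{q,p}/K$ is $dp/2$.

\begin{lemma}\label{posdef}
Let $\alpha$ be a character of $Y$ in $\supp\pi$, and let $y\in Y$. Then
$t\mapsto\alpha(ty)$ is positive definite on $\b R$.
\end{lemma}

\begin{proof}
The matrices $a_t=\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$ preserve
$\omega_2$ by (\ref{modulus}), and so they define a unitary representation of $\b R$ on
$L^2(\omega_2)$. Let $f,g\in C_c(Y)$ and $H(z)=f(z_1)g(z_2)$. The row $(1,t)$ maps
$x\odot y$ to $\delta_x*\delta_{ty}$. Therefore
\begin{align*}
\langle H\circ a_t,H\rangle&=\iint f(x*ty)\overline{f(x)}\,|g(y)|^2\,d\omega_1(x)\,d\omega_1(y)\\
&=\iint\beta(ty)\,|\hat f(\beta)|^2|g(y)|^2\,d\pi(\beta)\,d\omega_1(y).
\end{align*}
The last expression is thus positive definite in $t$, and by approximation this holds for all
$\hat f\in L^2(\pi)$. Now let $|\hat f|^2\pi\to\delta_\alpha$ and
$|g|^2\omega_1\to\delta_y$.
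\end{proof}

\section{Quadratic forms and the Gram map}

In this section we prove that $X$ carries a Euclidean structure in the following sense.

\begin{theorem}\label{gram}
Let $X$ be an $M_q$-hypergroup with $q\ge2$. Then there is a continuous proper map
$G:X\to\Pi_q$ which vanishes only at $e$ and satisfies $G(ax)=aG(x)a^*$ for all $a\in M_q$.
\end{theorem}

For a continuous real function $w$ on a corner $X_k$ we put
\[ \partial w(x,y)=w(x*y)+w(x*\bar y)-2w(x)-2w(y).\]
As in \cite{L}, $w$ is called a \emph{quadratic form} if $\partial w=0$. In this case
$w(e)=0$ and $w(\bar y)=w(y)$. Let $\mathcal Q(X_k)$ be the space of all quadratic forms
with $w(x)=O(|x|^3)$ for $|x|\to\infty$. We first show that this space is small, and then
that it is large enough.

\begin{lemma}\label{compact}
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] Let $(w_j)$ be a locally uniformly bounded sequence of continuous functions on
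$X_k$ with $\partial w_j\to0$ locally uniformly. Then a subsequence converges locally
uniformly to a quadratic form.
\item[\rm(2)] $\mathcal Q(X_k)$ has finite dimension.
\end{enumerate}
\end{lemma}

\begin{proof}
All balls are taken in $X_k$. Let $f$ be a continuous symmetric probability density with
support in $B_1$. Integration of $\partial w(x,\cdot)$ against $f$ gives
\begin{equation}\label{mean}
w(x)=\int w(y)\bigl(f(\bar x*y)-f(y)\bigr)\,d\omega_k(y)
-\frac12\int\partial w(x,y)f(y)\,d\omega_k(y).
\end{equation}
The kernel in the first integral is continuous, and for $x$ in a compact set it vanishes
outside a compact set of $y$. So (1) follows from the Arzel\`a--Ascoli theorem.

For (2) choose $c>1$ with $B_1*B_1\subset B_c$. For a quadratic form $w$, let
$w_R\in L^2(B_1)$ be the restriction of the quadratic form $x\mapsto w(Rx)$. By
(\ref{mean}) we have $w_R=Aw_{cR}$, where $A$ is an integral operator on $L^2(B_1)$ with
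bounded kernel which depends neither on $w$ nor on $R$. Its singular values
$s_1\ge s_2\ge\ldots$ tend to $0$. Let $w^1,\ldots,w^N\in\mathcal Q(X_k)$ be linearly
independent, and put $D(R)=\|w^1_R\wedge\cdots\wedge w^N_R\|$. For large $R$ we have
$0<D(R)\le CR^{3N}$ and $D(R)\le s_1\cdots s_N\,D(cR)$. Iteration yields
$s_1\cdots s_N\ge c^{-3N}$, which is false for large $N$.
\end{proof}

\begin{lemma}\label{poly}
Let $m\in\mathcal Q(Y)$ and $x\in X$. Then $v\mapsto m(vx)$ is a homogeneous polynomial of
degree $2$ on the real vector space $\b F^q$. In particular, $m(ty)=t^2m(y)$ for $y\in Y$.
\end{lemma}

\begin{proof}
Homogeneity and compactness give $|vx|\le C|v||x|$. Hence $x\mapsto m(vx)$ belongs to
$\mathcal Q(X)$ for each row $v$. By Lemma \ref{compact}(2), the kernel $m(vx)$ has finite
rank. The functions $v\mapsto m(vx)$ with $x\in X$ therefore span a space $E$ of finite
dimension $N$, and $E$ is stable under all substitutions $v\mapsto va$.

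Fix $i$ and a value $v_i\ne0$, and restrict $E$ to the corresponding affine hyperplane.
All translations and real dilations of the other coordinates are induced by
matrices $a$. A translation invariant space of continuous functions of finite dimension
consists of exponential polynomials \cite{AK}, and invariance under dilations excludes
nonzero exponents. The restrictions are thus polynomials, and their degrees are less than
$N$ because the space is stable under differentiation. By continuity the same holds for
$v_i=0$. We use this for $i=1$ and $i=2$ and conclude by interpolation that $E$ consists of
polynomials. They are even, vanish at $0$, and are $O(|v|^3)$ at infinity. This proves the
claim.
\end{proof}

\begin{lemma}\label{blowup}
Let $\alpha\neq1$ be a character of $Y$ in $\supp\pi$, and put $u=1-\mathfrak R\alpha$.
Then there is some $m_\alpha\in\mathcal Q(Y)$ with $m_\alpha\ge u$ on $B_1\cap Y$.
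\end{lemma}

\begin{proof}
Multiplicativity and Lemma \ref{posdef} give
\[ \partial u(x,y)=-2u(x)u(y),\qquad 0\le u(2y)\le4u(y).\]
Let $\|\cdot\|$ be the supremum norm on $B_1\cap Y$. By Lemma \ref{poly} it is a norm on
$\mathcal Q(Y)$. For $j\in\b Z$ put $u_j(y)=u(2^{-j}y)$ and $l_j=\|u_j\|$. Then
$0<l_j\le l_{j-1}\le4l_j$, and $l_j\to0$ for $j\to\infty$. Let $m_j\in\mathcal Q(Y)$ be a
best approximation of $u_j$, and put $D_j=\|u_j-m_j\|\le l_j$. Since
$u_j(y)-m_{j-1}(y)/4=(u_{j-1}-m_{j-1})(y/2)$, we have $D_j\le D_{j-1}$ and
\begin{equation}\label{steps}
\|m_{j-1}-4m_j\|\le8D_{j-1},\qquad\|u_{j-1}-4u_j\|\le5D_{j-1}.
\end{equation}

We claim that the numbers $c_j=D_j/l_j^{3/2}$ are bounded. For $j\le0$ we have
$c_j\le l_0^{-1/2}$. So if the claim fails, there is a sequence of indices $j\to\infty$ with
$c_j\to\infty$ and $c_{j-i}\le c_j$ for all $i\ge0$. For these $j$ we get
$D_{j-i}\le8^iD_j$ and, by (\ref{steps}),
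\[ \|m_{j-i}-4^im_j\|\le\sum_{h=1}^i4^{i-h}\cdot8D_{j-h}\le16\cdot8^iD_j .\]
The functions $w_j=(u_j-m_j)/D_j$ satisfy $w_j(2^iy)=(u_{j-i}(y)-4^im_j(y))/D_j$. For
$x,y\in B_{2^i}\cap Y$ we conclude that
\[ |w_j(x)|\le17\cdot8^i,\qquad|\partial w_j(x,y)|\le2\cdot16^i\,l_j^{1/2}/c_j .\]
By Lemma \ref{compact}(1), a subsequence converges locally uniformly to an element of
$\mathcal Q(Y)$. But each $w_j$ has distance $1$ from $\mathcal Q(Y)$. This contradiction
proves the claim.

Now (\ref{steps}) gives $|l_{j-1}-4l_j|\le\|u_{j-1}-4u_j\|\le Cl_j^{3/2}$. Hence
$l_{j-1}/l_j\to4$, and $l_j=O(3^{-j})$. As $3^{3/2}>4$, the series
$\sum_{j\ge0}4^jl_j^{3/2}$ converges. So $4^ju_j$ converges with respect to $\|\cdot\|$,
and $4^jD_j\to0$. The limit is therefore the restriction of some
$m_\alpha\in\mathcal Q(Y)$. Finally, $4^ju_j\ge u$ for $j\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gram}]
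For $y\in Y\setminus\{e\}$ there is some $\alpha\in\supp\pi$ with $\alpha(y)\ne1$, as
otherwise translation by $y$ would be the identity on $L^2(\omega_1)$. The set
$\{y\in Y:|y|=1\}$ is compact. Hence a finite sum $m$ of forms $m_\alpha$ is positive on
$Y\setminus\{e\}$. After averaging over $U_1$ we may assume that
$m(\zeta y)=|\zeta|^2m(y)$ for $\zeta\in\b F$. The real quadratic form $v\mapsto m(vx)$ is
then nonnegative and invariant under left multiplication by $U_1$. So there is a unique
$G(x)\in\Pi_q$ with
\begin{equation}\label{defG}
m(vx)=v\,G(x)\,v^*\qquad(v\in\b F^q).
\end{equation}
The map $G$ is continuous, and $m(v(ax))=m((va)x)$ shows that it is equivariant. The function
$\tr G(x)=\sum_im(x_i)$ is homogeneous of degree $2$ and vanishes only at $e$. It is thus
comparable with $|x|^2$, and $G$ is proper.
\end{proof}

We fix $m$ and $G$ for the rest of the paper. For $x\in X_k$ we regard $G(x)$ as a
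$k\times k$-matrix.

\section{Gaussian semigroups}

We have $\omega_1(\{m\le t\})=ct^\mu$. So we can normalize $\omega_1$ such that
$\gamma:=e^{-m}\omega_1$ is a probability measure on $Y$. Under $\gamma$, the function $m$
is gamma distributed with mean $\mu$.

\begin{theorem}\label{gauss}
Let $q\ge2$. There is a weakly continuous family $(W_s)_{s\in\Pi_q}$ of probability
measures on $X$ with
\[ W_s*W_t=W_{s+t},\qquad a(W_s)=W_{asa^*},\qquad W_{uu^*}=u(\gamma)\]
for $s,t\in\Pi_q$, $a\in M_q$ and columns $u$. For $s\in\Omega_q$, the measure $W_s$ has
the $\omega_q$-density $\Delta(s)^{-\mu}e^{-(s^{-1}|G)}$.
\end{theorem}

\begin{proof}
By Lemma \ref{fibre}, $\gamma_k:=\gamma\odot\cdots\odot\gamma=e^{-\tr G}\omega_k$. This
measure is $U_k$-invariant. For $N\ge2$ and $a\in M_{q,N}$ with columns $a_1,\ldots,a_N$
put $\Gamma(a)=a_1(\gamma)*\cdots*a_N(\gamma)$. The product of two of these factors is
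$(a_i,a_j)(\gamma_2)$. Hence $\Gamma(au)=\Gamma(a)$ if $u\in U_N$ acts on two coordinates
only. Such matrices generate $U_N$, and zero columns do not matter. Thus
$W_{aa^*}:=\Gamma(a)$ is well defined, and the three identities are clear. The remaining
statements follow from $W_s=\sqrt s(\gamma_q)$ and (\ref{modulus}).
\end{proof}

\begin{remark}
The restriction $q\ge2$ is needed. A Bessel--Kingman hypergroup $[0,\infty[$ of dimension
$p>1$ is an $M_1(\b R)$-hypergroup under $(t,r)\mapsto\sqrt{|t|}\,r$. Here an equivariant
$G$ must be a multiple of $r^4$. The densities above then give $\int r^2dW_s=c\sqrt s$.
Since second moments add under convolution, the $W_s$ do not form a semigroup.
\end{remark}

On $Y$ we obtain the symmetric convolution semigroup $\gamma^t=t^{-\mu}e^{-m/t}\omega_1$.
Comparison of the continuous densities in $\gamma^{1/\theta}*\gamma^t=\gamma^{t+1/\theta}$
gives
\begin{equation}\label{laplace}
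\int e^{-\theta m}\,d(\delta_y*\gamma^t)=(1+\theta t)^{-\mu}
\exp\Bigl(-\frac{\theta\,m(y)}{1+\theta t}\Bigr)\qquad(\theta,t>0,\ y\in Y).
\end{equation}
This allows us to follow the Gram matrix when one coordinate moves. For a row
$w\in\b F^k$ and $\rho\ge0$ we abbreviate
\[ [w,\rho]:=\begin{pmatrix}I_k&w^*\\w&|w|^2+\rho^2\end{pmatrix}.\]
These are all elements of $\Pi_{k+1}$ with upper left block $I_k$.

\begin{lemma}\label{step}
Let $1\le k<q$, $\eps=\eps_{k+1}$, and $x\in X_{k+1}$ with $G(x)=[w,\rho]$. Then
$\kappa:=2\mu-dk\ge0$. Under $\delta_x*W_{2t\eps\eps^*}$, the matrix $G$ is distributed like
$[w_t,\rho_t]$. Here $(w_t)$ is a standard Brownian motion in $\b F^k=\b R^{dk}$ starting
at $w$, and $(\rho_t)$ is an independent Bessel process of dimension $\kappa$ starting at
$\rho$.
\end{lemma}

\begin{proof}
The matrix $I_k$ maps our measure to $\delta_{I_kx}$. So $G=[w_t,\rho_t]$ with some random
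variables $w_t,\rho_t$. For $v\in\b F^k$, the row $(v,1)$ maps the measure to
$\delta_y*\gamma^{2t}$ with $m(y)=|v+w|^2+\rho^2$. By (\ref{defG}) and (\ref{laplace}),
\begin{equation}\label{joint}
\b E\,e^{-\theta(|v+w_t|^2+\rho_t^2)}=(1+2\theta t)^{-\mu}
\exp\Bigl(-\frac{\theta(|v+w|^2+\rho^2)}{1+2\theta t}\Bigr).
\end{equation}
This determines the Laplace transform of $(w_t,|w_t|^2+\rho_t^2)$ on an open set. If
$\kappa\ge0$, the processes in the statement also satisfy (\ref{joint}); see Section XI.1
of \cite{RY}. It remains to check that $\kappa\ge0$. For this we replace $x$ by $I_kx$, so
that $w=0$ and $\rho=0$. Put $v=b/\theta$, multiply (\ref{joint}) by $e^{\theta|v|^2}$, and
let $\theta\to0$. This gives $\b E\,e^{-2(b|w_t)}=e^{2t|b|^2}$, and hence
$\b E|w_t|^2=dkt$. The choice $v=0$ gives $\b E(|w_t|^2+\rho_t^2)=2\mu t$. Thus
$\kappa t=\b E\rho_t^2\ge0$.
\end{proof}

We record some consequences for $x,y\in Y$. The row $(1,1)$ maps $x\odot y$ to
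$\delta_x*\delta_y$, and all $z\in\supp(x\odot y)$ satisfy
\begin{equation}\label{pair}
m((1,1)z)=m(x)+m(y)+2\,\mathfrak RG_{12}(z),\qquad|G_{12}(z)|^2\le m(x)m(y).
\end{equation}
Moreover, Lemma \ref{step} with $k=1$, $t=1/2$ and a dilation of the first coordinate show that
\begin{equation}\label{normal}
\mathfrak RG_{12}\ \text{ is centered normal with variance } m(x)/2\ \text{ under }
x\odot\gamma.
\end{equation}

\begin{lemma}\label{bound}
If $G(x)$ is invertible for some $x\in X$, then $2\mu\ge d(q-1)+1$.
\end{lemma}

\begin{proof}
We may assume that $G(x)=I$. Put $\eps=\eps_q$ and $E=\b F^{q-1}\times\b R$. Choose $y$
with distribution $\gamma$, and then $z$ with distribution $\delta_x*\delta_{\eps y}$. The
upper left block of $G(z)$ is $I_{q-1}$. So there is a unique row $b\in E$ with
\[ G(z)=I+m(y)\eps\eps^*+\eps b+b^*\eps^*.\]
Let $v\in E$ with $v_q=1$. Then $m(vz)=|v|^2+m(y)+2(v|b)$. Given $y$, the point $vz$ has the
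distribution $\delta_{vx}*\delta_y$, where $m(vx)=|v|^2$. Hence (\ref{pair}) and
(\ref{normal}) yield
\[ (v|b)^2\le|v|^2m(y),\qquad\b E\,(v|b)^2=|v|^2/2 .\]
By homogeneity and continuity this holds for all $v\in E$. We conclude that
$\frac12\dim E=\b E|b|^2\le\b E\,m(y)=\mu$.
\end{proof}

\section{Compact groups and radial parts}

We can now describe $M_q$-hypergroups of arbitrary dimension.

\begin{theorem}\label{structure}
Let $X$ be an $M_q$-hypergroup of index $\mu$ with $q\ge2$. Then exactly one of the
following statements holds.
\begin{enumerate}\itemsep=-1pt
\item[\rm(a)] $\mu=dp/2$ with an integer $1\le p<q$, and $X$ is isomorphic with
$M_{q,p}/K$ for a closed subgroup $K\subset U_p$.
\item[\rm(b)] $2\mu\ge d(q-1)+1$, and $\mu$ is admissible. There is a weakly continuous
family $(\lambda_r)_{r\in\Pi_q}$ of probability measures, with $\lambda_r$ supported by
$G^{-1}(r)$, such that $a(\lambda_r)=\lambda_{ara^*}$ and
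\begin{equation}\label{radial}
\lambda_r*\lambda_{r'}=\int\lambda_t\,d(\delta_r*_\mu\delta_{r'})(t)
\qquad(r,r'\in\Pi_q).
\end{equation}
\end{enumerate}
\end{theorem}

In case (b) we call the mixtures of the $\lambda_r$ \emph{radial} measures. By
(\ref{radial}) they form an algebra, which $G$ maps isomorphically onto the Bessel
convolution algebra. The proof will show that all $W_s$ are radial. Case (a) rests on the
following criterion, which we shall also need for $p=q$.

\begin{lemma}\label{recognition}
Let $p\le q$ and $o\in X_p$ with $G(o)=I_p$ and $X=M_{q,p}\,o$. Assume that for all
$a\in M_{q,p}$ and all columns $u$, the measure $\delta_{ao}*W_{uu^*}$ is the distribution
of $(a+u\xi)o$, where the row $\xi\in\b F^p$ has a density proportional to $e^{-|\xi|^2}$.
Put $K=\{k\in U_p:ko=o\}$. Then $aK\mapsto ao$ is an isomorphism from $M_{q,p}/K$ onto $X$.
\end{lemma}

\begin{proof}
We apply the assumption successively with $u=\sqrt2\,\eps_1,\ldots,\sqrt2\,\eps_q$. This
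shows that $\delta_{ao}*W_{2I}$ is the distribution of $(a+\Xi)o$, where $\Xi$ is standard
normal in $M_{q,p}$. Let $\sigma_a$ be the uniform distribution on the orbit $aK$.

Suppose that $ao=bo$. Then $aa^*=bb^*$, and so $b=ak$ with $k\in U_p$. If $a$ has rank
$p$, we apply a left inverse of $a$ and get $k\in K$. Our map is thus injective on the
orbits of rank $p$. For arbitrary $a$, the matrices $a+\Xi$ and $b+\Xi$ have rank $p$ almost
surely. Hence $(a+\Xi)K$ and $(b+\Xi)K$ have the same distribution. This means that
$\sigma_a$ and $\sigma_b$ have the same convolution with the normal distribution, and so
$\sigma_a=\sigma_b$. Our map is therefore bijective. It is proper because $G(ao)=aa^*$, and
hence it is a homeomorphism.

It remains to compare the convolutions. We regard functions on $X$ as $K$-invariant
functions on $M_{q,p}$. For $b\in M_{q,p}$, the function
$\psi_b(a)=\int e^{(a|c)}d\sigma_b(c)$ solves the equation
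\begin{equation}\label{deny}
P_{W_{2I}}\psi=e^{(b|b)/2}\psi,\quad\text{that is,}\quad
\b E\,\psi(\,\cdot+\Xi)=e^{(b|b)/2}\psi .
\end{equation}
By Deny's theorem \cite{D}, each nonnegative continuous solution on $M_{q,p}$ has the form
$\int e^{(a|c)}d\sigma(c)$ with a unique positive measure $\sigma$ on the sphere
$(c|c)=(b|b)$. Let $\nu$ be a compactly supported probability measure on $X$ with
$\nu\le CW_{2I}$. As $X$ is commutative, $P_\nu\psi_b$ solves (\ref{deny}). Moreover,
$0\le P_\nu\psi_b\le C'\psi_b$. The representing measure of $P_\nu\psi_b$ is thus
$K$-invariant and dominated by $C'\sigma_b$, and so it is a multiple of $\sigma_b$.
Evaluation at $e$ gives $P_\nu\psi_b=\nu(\psi_b)\psi_b$. Since $W_{2I}$ has full support,
we may let $\nu\to\delta_y$ and obtain $\psi_b(x*y)=\psi_b(x)\psi_b(y)$. The orbit
convolution satisfies the same identities, and compactly supported $K$-invariant measures are
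determined by the integrals of the $\psi_b$. So both convolutions agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
The conditions on $\mu$ in (a) and (b) exclude each other. Let $p$ be the maximal rank of
the matrices $G(x)$. By equivariance there is some $o\in X_p$ with $G(o)=I_p$.

\emph{The case $p<q$.} Let $y\in Y$ and $z\in\supp(o\odot y)$. As $p$ is maximal, we have
$G(z)=[w,0]$ for some $w\in\b F^p$. The point
$\left(\begin{smallmatrix}I_p&0\\-w&1\end{smallmatrix}\right)z$ has the projection $o$ in
$X_p$, and its last coordinate is $e$ by (\ref{defG}). It is thus equal to $o$, and
$z=\binom{I_p}{w}o$. For $a\in M_{q,p}$ and a column $u$ we have
\[ \delta_{ao}*\delta_{uy}=(a,u)(o\odot y),\qquad(a,u)z=(a+uw)o .\]
The set $M_{q,p}\,o$ contains $e$ and is therefore stable under products with all points
$uy$. Since $x\in\{\eps_1x_1\}*\cdots*\{\eps_qx_q\}$ for every $x$, this set is $X$. Now let $y$
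have the distribution $\gamma$, and apply Lemma \ref{step} with $x=o$, $k=p$, $t=1/2$. As
$\rho_t$ vanishes, we get $2\mu=dp$. Moreover, $w$ has a density proportional to
$e^{-|w|^2}$. So Lemma \ref{recognition} gives (a).

\emph{The case $p=q$.} Lemma \ref{bound} gives the bound for $\mu$. In particular,
$2\mu>dk$ for all $k<q$. By Lemma \ref{step}, equivariance and induction on $k$, the matrix
$G$ is almost surely invertible under $\gamma_k$. So $\omega_q$ is concentrated on
$G^{-1}(\Omega_q)$.

Put $\Sigma=G^{-1}(I)$, and let $L$ be the group of lower triangular matrices with positive
diagonal. It acts simply transitively on $\Omega_q$. Hence $(b,x)\mapsto bx$ is a
homeomorphism $L\times\Sigma\to G^{-1}(\Omega_q)$. By (\ref{modulus}) and the uniqueness of
relatively invariant measures on $L$, the measure $\omega_q$ is a product in these
coordinates:
\[ \omega_q=c\int_{\Omega_q}b_r(\lambda)\,\Delta(r)^{\mu-n/q}\,dr ,\]
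where $b_r\in L$ with $b_rb_r^*=r$, and where $\lambda$ is a probability measure on
$\Sigma$. This disintegration is continuous in $r$ and therefore unique. As $\omega_q$ is
$U_q$-invariant, so is $\lambda$. We may thus define $\lambda_{aa^*}:=a(\lambda)$ for all
$a\in M_q$. This family is equivariant and weakly continuous, and Theorem \ref{gauss} gives
$W_s=\int\lambda_r\,dV_s(r)$ for $s\in\Omega_q$. For singular $s$, the measure
$W_s=\sqrt s(W_I)$ is radial as well.

Put $\nu_{r,r'}=G(\lambda_r*\lambda_{r'})$. For $s,s'\in\Omega_q$ we have
\[ \iint\lambda_r*\lambda_{r'}\,dV_s(r)\,dV_{s'}(r')=W_{s+s'},\qquad
\iint\nu_{r,r'}\,dV_s(r)\,dV_{s'}(r')=V_{s+s'} .\]
So $\lambda_r*\lambda_{r'}$ and $\int\lambda_t\,d\nu_{r,r'}(t)$ have the same integrals
against all $V_s\otimes V_{s'}$. By (\ref{hankel}), the same is true for
$\nu_{r,r'}(\phi_t)$ and $\phi_t(r)\phi_t(r')$. All these expressions are continuous in
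$(r,r')$. The injectivity of the Laplace transform now shows that $\mu$ is admissible with
$\delta_r*_\mu\delta_{r'}=\nu_{r,r'}$, and that (\ref{radial}) holds.
\end{proof}

\section{The classification}

We denote the covering dimension by $\dim$, and recall that $n=\dim\Pi_q$.

\begin{theorem}\label{classification}
Let $X$ be an $M_q$-hypergroup with $q\ge2$ and $\dim X\le n$. Then $X$ is isomorphic with
one of the following:
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] an orbit hypergroup $M_{q,p}/K$ with $p<q$ and a closed subgroup
$K\subset U_p$;
\item[\rm(2)] the orbit hypergroup $M_q(\b R)/SO(q)$, where $\b F=\b R$;
\item[\rm(3)] a Bessel hypergroup $(\Pi_q,*_\mu)$ with $2\mu\ge d(q-1)+1$.
\end{enumerate}
If $\dim X<n$, then {\rm(1)} holds.
\end{theorem}

For the proof we may assume that we are in case (b) of Theorem \ref{structure}, and we keep
the notation of its proof. Then $X$ contains a copy of $[0,1]^n\times\Sigma$, where $\Sigma$
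is compact and metrizable. By a theorem of Hurewicz \cite{Hu}, this product has the dimension
$n+\dim\Sigma$. Hence $\dim X=n$, and $\Sigma$ is totally disconnected. We assume this
throughout the section. In particular, the identity component $U_q^0$ of $U_q$ acts
trivially on $\Sigma$. We first show that $X$ consists of copies of $\Pi_q$ which are glued
along their boundaries.

\begin{lemma}\label{glue}
We have $X=M_q\Sigma$, and $G^{-1}(r)$ is a single point for each singular $r\in\Pi_q$.
\end{lemma}

\begin{proof}
Put $\Sigma_k=\{x\in X_k:G(x)=I_k\}$, so that $\Sigma_0=\{e\}$ and $\Sigma_q=\Sigma$. Let
$x\in\Sigma_k$ with $1\le k<q$. By Lemma \ref{step} there is some $z\in X_{k+1}$ with
$I_kz=x$ and $G(z)=[w,\rho]$, $\rho>0$. Then
$\left(\begin{smallmatrix}I_k&0\\w&\rho\end{smallmatrix}\right)^{-1}z$ lies in
$\Sigma_{k+1}$ and projects to $x$. Hence $\Sigma_k=I_k\Sigma$ for all $k$. If $r$ has rank
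$k$, then an invertible matrix maps $G^{-1}(r)$ onto $\Sigma_k$. This gives $X=M_q\Sigma$,
and it remains to show that $\Sigma_k$ is a point for $k<q$.

We use induction on $k$. Let $1\le k<q$ and $z,z'\in\Sigma_k$. Both points have the same
projection $x\in\Sigma_{k-1}$. Let $y$ be the $k$-th coordinate of $z'$. The matrix
$c\in M_{k,k+1}$ which deletes the $k$-th coordinate maps $z\odot y$ to $x\odot y$, and the
support of this measure contains $z'$. So there is some $\zeta\in\supp(z\odot y)$ with
$c\zeta=z'$, and we have $I_k\zeta=z$. Since $\zeta\in M_q\,o$ for some $o\in\Sigma$, we can
write $z=ao$ and $z'=a'o$ with $a,a'\in M_{k,q}$. Here $aa^*=a'a'^*=I_k$. As $k<q$, there is
some $u\in U_q^0$ with $a'=au$. Now $uo=o$ gives $z'=z$.
\end{proof}

If $\Sigma$ is a point, then $G$ is a homeomorphism, and (\ref{radial}) shows that $X$ is a
Bessel hypergroup. So we assume from now on that $\Sigma$ has at least two points. We study
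how a diffusion passes from one copy of $\Pi_q$ to another, in the manner of Walsh's
Brownian motion \cite{BPY}.

Put $\eps=\eps_q$ and $\kappa=2\mu-d(q-1)\ge1$. Let $(Z_t)$ be the Feller process on $X$
with transition probabilities $\delta_x*W_{2t\eps\eps^*}$. For each neighborhood $U$ of
$e$ we have $W_{2t\eps\eps^*}(X\setminus U)=o(t)$ for $t\to0$. So we may assume that $(Z_t)$
has continuous paths; see \cite{ReV} or Section 5 of \cite{V}. For $o\in\Sigma$ and
$\rho\ge0$ we start the process at $\diag(1,\ldots,1,\rho)\,o$ and write $\b E_\rho$ for
the expectation. By Lemma \ref{step} we have $G(Z_t)=[w_t,\rho_t]$, where $(w_t)$ is a
Brownian motion starting at $0$ and $(\rho_t)$ is an independent Bessel process of dimension
$\kappa$ starting at $\rho$. Let $\tau$ be the first zero of $(\rho_t)$.

For $\psi\in C_c(\Omega_q)$ and $\chi\in C(\Sigma)$ define $h\in C_c(X)$ by
$h(bx)=\psi(bb^*)\chi(x)$ for $b\in L$, $x\in\Sigma$, and by $h=0$ elsewhere. Suppose that
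$\lambda(\chi)=0$. Then all radial measures annihilate $h$. If $G(x)$ is singular, then
$\delta_x$ is radial by Lemma \ref{glue}, and hence so is $\delta_x*W_s$ for every $s$. On the
other hand, the component of $Z_t$ in $\Sigma$ is constant before $\tau$. The strong Markov
property therefore gives
\begin{equation}\label{killed}
\b E_\rho\,h(Z_t)=\chi(o)\;\b E_\rho\bigl(\psi([w_t,\rho_t]);\ \tau>t\bigr)
\qquad\text{if }\lambda(\chi)=0 .
\end{equation}

\begin{lemma}\label{kappa}
We have $\kappa=1$.
\end{lemma}

\begin{proof}
Choose $\chi$ and $o$ with $\lambda(\chi)=0$ and $\chi(o)\ne0$, and choose $\psi\ge0$ with
$\psi(I)>0$. If $\kappa\ge2$, then $\tau=\infty$ for $\rho>0$. For $\rho\to0$, the right
side of (\ref{killed}) then tends to $\chi(o)\,\b E_0\psi([w_t,\rho_t])\neq0$, while the
left side tends to $\b E_0h(Z_t)=0$. Hence $1\le\kappa<2$.

Now take $\rho=1$. The Bessel process killed at $0$ has at time $t$ the density
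\[ t^{-1}r^{\kappa/2}e^{-(1+r^2)/2t}\,I_{1-\kappa/2}(r/t)\qquad(r>0),\]
with the modified Bessel function $I_{1-\kappa/2}$; see Appendix 1 of \cite{BS}. For
$t\to\infty$ this is of the exact order $t^{\kappa/2-2}$, locally uniformly in $r$. The
density of $w_t$ is of the order $t^{-d(q-1)/2}$. So the right side of (\ref{killed}) is
asymptotic to $c\,t^{-\mu-(2-\kappa)}$ with $c\ne0$. The left side equals
\[ (2t)^{-\mu}\int_Yh(o*\eps y)\,e^{-m(y)/2t}\,d\omega_1(y).\]
Here $y\mapsto h(o*\eps y)$ has compact support. The integral is thus a convergent power
series in $1/t$, and $2-\kappa$ must be an integer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classification}]
It remains to show that (2) holds if $\Sigma$ has at least two points. By Lemma
\ref{kappa}, the space $E=\b F^{q-1}\times\b R$ has the dimension $2\mu$. For a row
$\xi\in E$ put $a_\xi=I+\eps\xi$. If $(w,\beta)$ is the last row of $a_\xi$, then
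$\beta=1+\xi_q$ and $a_\xi a_\xi^*=[w,|\beta|]$. For $o\in\Sigma$ define the signed measure
\[ \eta_\xi=\lambda+\mathrm{sgn}(\beta)\,(\delta_o-\lambda)\]
on $\Sigma$. A Bessel process of dimension $1$ is a reflected Brownian motion. We apply
(\ref{killed}) to $\chi-\lambda(\chi)$ and use the reflection principle. For arbitrary $\chi$
this gives
\begin{equation}\label{reflect}
\int h\,d(\delta_o*W_{2t\eps\eps^*})=\b E\bigl(\psi(a_\xi a_\xi^*)\,\eta_\xi(\chi)\bigr),
\end{equation}
where $\xi$ is centered normal in $E$ with covariance $t$ times the identity.

By Lemma \ref{glue}, $\Sigma_1$ is a single point $y_0$, and so $Y=\{Ry_0:R\ge0\}$. The
function $m$ has under $\gamma^{2t}$ the same gamma distribution as $|\xi|^2$. Both sides of
(\ref{reflect}) are therefore Laplace transforms with respect to $R^2$ of continuous
functions, multiplied by the same gamma density. These functions must agree. For $R=2$ we get
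\[ h(o*2\eps y_0)=\int_{|\xi|=2}\psi(a_\xi a_\xi^*)\,\eta_\xi(\chi)\,d\xi \]
with the uniform distribution $d\xi$ on the sphere. The only point of this sphere with
$a_\xi a_\xi^*=I$ is $\xi=-2\eps^*$, and there $\beta=-1$. If $\psi\ge0$ is supported close
to $I$ with $\psi(I)>0$, then
\begin{equation}\label{sheets}
h(o*2\eps y_0)=c\,(2\lambda-\delta_o)(\chi)\qquad\text{with } c>0.
\end{equation}
As the convolution is positive, we conclude that $\lambda(\{o\})\ge1/2$ for every
$o\in\Sigma$. So $\Sigma=\{o,o'\}$ and $2\lambda-\delta_o=\delta_{o'}$.

If $\chi$ is the indicator function of $\{o\}$, then (\ref{sheets}) shows that
$o\notin\{o\}*\{2\eps y_0\}$. Consider the reflection $S=I-2\eps\eps^*$. Since
$-\eps^*o=y_0$, axiom (M3) gives $So\in\{o\}*\{2\eps y_0\}$. Hence $So=o'$, and
$S\notin U_q^0$. This forces $\b F=\b R$. Moreover, $o$ has the stabilizer $SO(q)$ in
$O(q)$, and $X=M_q\,o$ by Lemma \ref{glue}.

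For invertible $a$, the component of $ao$ in $\Sigma$ is $o$ or $o'$ according to the sign
of $\det a$. As $\det a_\xi=\beta$, Eq.~(\ref{reflect}) now says that
$\delta_o*W_{2t\eps\eps^*}$ is the distribution of $a_\xi o$. Let $a$ be invertible and
$u\neq0$ a column. Write $a^{-1}u=\sqrt{2t}\,k\eps$ with $k\in SO(q)$, and apply $ak$. Since
$ko=o$, we find that $\delta_{ao}*W_{uu^*}$ is the distribution of $(a+u\xi')o$, where
$\xi'=\xi k^{-1}/\sqrt{2t}$ has a density proportional to $e^{-|\xi'|^2}$. By continuity
this holds for all $a$ and $u$. Lemma \ref{recognition} with $p=q$ yields (2).
\end{proof}

\section{Rank one corners}

We finally ask which hypergroups $Y$ can occur as rank one corners. We say that a
commutative hypergroup has the \emph{growth degree} $D$ if
$\log\omega(C^N)/\log N\to D$ for $N\to\infty$ and each compact neighborhood $C$ of $e$.

\begin{theorem}\label{tannaka}
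For a hypergroup $Y$ the following statements are equivalent.
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] $Y$ is isomorphic with $\b R^p/K$ for some $p\ge1$ and a closed subgroup
$K\subset O(p)$.
\item[\rm(2)] For arbitrarily large $q$, the hypergroup $Y$ is the rank one corner of an
$M_q(\b R)$-hypergroup.
\item[\rm(3)] $Y$ is the rank one corner of an $M_q(\b R)$-hypergroup for one $q\ge2$
which exceeds the growth degree of $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y$ be the rank one corner of an $M_q$-hypergroup of index $\mu$ with $q\ge2$, and put
$C_R=\{m\le R^2\}$. By (\ref{pair}), $C_R*C_{R'}\subset C_{R+R'}$. As
$y\in\{ty\}*\{(1-t)y\}$ by (M3), we even have equality. Each compact neighborhood of $e$
lies between two sets $C_R$. So $Y$ has the growth degree $2\mu$. In particular, $\mu$
depends only on $Y$, and (2) implies (3). If $d=1$ and $q>2\mu$, then case (b) of Theorem
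\ref{structure} is impossible. So (3) implies (1). Finally, $\b R^p/K$ is the rank one
corner of $M_{q,p}/K$ for all $q$.
\end{proof}

The bound for $q$ in (3) is of the right order. The Bessel--Kingman hypergroup of a
non-integer dimension $p$ has the growth degree $p$, and so it is not of the form (1). By
\cite{R}, it is the rank one corner of an $M_q(\b R)$-hypergroup for all $q<(p+1)/2$.

Some properties of orbit hypergroups already appear in bounded rank.

\begin{theorem}\label{selfdual}
Let $Y$ be the rank one corner of an $M_q$-hypergroup with $q\ge3$. For $x,s\in Y$ put
\[ \alpha_s(x)=\int e^{2i\,\mathfrak RG_{12}}\,d(x\odot s).\]
Then $s\mapsto\alpha_s$ is a homeomorphism from $Y$ onto its dual $\widehat Y$ which maps
$\omega_1$ to the Plancherel measure, and
$\alpha_s\alpha_{s'}=\int\alpha_t\,d(\delta_s*\delta_{s'})(t)$. Thus $Y$ is self-dual.
\end{theorem}

\begin{proof}
The kernel $\alpha_s(x)$ is continuous and symmetric, with $\alpha_s(e)=1$ and
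$\alpha_s(\bar x)=\overline{\alpha_s(x)}$. Consider the measure
$\nu=\delta_x*\delta_{\eps_2x'}*\delta_{\eps_3s}$ on $X_3$. The matrix
$\left(\begin{smallmatrix}1&1&0\\0&0&1\end{smallmatrix}\right)$ maps it to
$(\delta_x*\delta_{x'})\odot s$. Hence
\[ \alpha_s(x*x')=\int e^{2i\,\mathfrak R(G_{13}+G_{23})}\,d\nu .\]
Let $z\in\{x\}*\{\eps_3s\}$. Under $\delta_z*\delta_{\eps_2x'}$, the function $G_{13}$ has
the constant value $G_{13}(z)$, and the projection to the coordinates $2,3$ has the
distribution $x'\odot s$. So the integral equals $\alpha_s(x)\alpha_s(x')$, and $\alpha_s$
is a character. By symmetry we also get the dual product formula.

Put $g=e^{-m}$ and $\Phi(s)=\alpha_s$. By (\ref{normal}),
$\int\alpha_s(x)g(s)\,d\omega_1(s)=g(x)$. In particular, $\hat g(\alpha_s)=g(s)$. As
$(\gamma^t)$ is a continuous symmetric convolution semigroup, $\hat g$ is positive on
$\widehat Y$. It follows that the continuous map $\Phi$ is proper. The Plancherel theorem,
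applied to the density of $\gamma^{1/2}$, now gives
\[ \int\alpha(x)\hat g(\alpha)\,d\pi(\alpha)=g(x)
=\int\alpha(x)\hat g(\alpha)\,d\Phi(\omega_1)(\alpha).\]
The inverse Fourier transform of bounded measures is injective, and thus
$\pi=\Phi(\omega_1)$ and $\Phi(Y)=\supp\pi$. We have seen in the preceding proof that $Y$
has polynomial growth. This implies $\supp\pi=\widehat Y$; see Section 2.5 of \cite{BH}.
Finally, if $\alpha_s=\alpha_{s'}$, then by symmetry all characters agree at $s$ and $s'$,
and so $s=s'$.
\end{proof}

For $3k\le q$, the corner $X_{3k}$ is an $M_3$-hypergroup under the block matrices
$(a_{ij}I_k)$, and its rank one corner is $X_k$. So all these $X_k$ are self-dual as well.

\begin{thebibliography}{MR2}\itemsep=-1pt

\bibitem[AK]{AK} P.M. Anselone, J. Korevaar, Translation invariant subspaces of finite
dimension. Proc. Amer. Math. Soc. 15 (1964), 747--752.

\bibitem[BPY]{BPY} M. Barlow, J. Pitman, M. Yor, On Walsh's Brownian motions.
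S\'eminaire de Probabilit\'es XXIII, Lecture Notes in Math. 1372 (1989), 275--293.

\bibitem[BH]{BH} W.R. Bloom, H. Heyer, Harmonic Analysis of Probability Measures on
Hypergroups. De Gruyter, 1995.

\bibitem[BS]{BS} A.N. Borodin, P. Salminen, Handbook of Brownian Motion -- Facts and
Formulae. 2nd ed., Birkh\"auser, 2002.

\bibitem[CM]{CM} T.H. Colding, W.P. Minicozzi II, Harmonic functions on manifolds.
Ann. of Math. 146 (1997), 725--747.

\bibitem[D]{D} J. Deny, Sur l'\'equation de convolution $\mu=\mu*\sigma$. S\'eminaire
Brelot--Choquet--Deny 4 (1959/60), exp. 5.

\bibitem[DR]{DR} S. Doplicher, J.E. Roberts, A new duality theory for compact groups.
Invent. Math. 98 (1989), 157--218.

\bibitem[FK]{FK} J. Faraut, A. Kor\'anyi, Analysis on Symmetric Cones. Oxford University
Press, 1994.

\bibitem[Ha]{Ha} W. Hazod, Probability on matrix-cone hypergroups: limit theorems and
structural properties. J. Appl. Anal. 15 (2009), 205--245.

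\bibitem[Hu]{Hu} W. Hurewicz, Sur la dimension des produits cart\'esiens. Ann. of Math.
36 (1935), 194--197.

\bibitem[J]{J} R.I. Jewett, Spaces with an abstract convolution of measures. Adv. Math.
18 (1975), 1--101.

\bibitem[K]{K} J.F.C. Kingman, Random walks with spherical symmetry. Acta Math. 109
(1963), 11--53.

\bibitem[Kl]{Kl} B. Kleiner, A new proof of Gromov's theorem on groups of polynomial
growth. J. Amer. Math. Soc. 23 (2010), 815--829.

\bibitem[L]{L} R. Lasser, Convolution semigroups on hypergroups. Pacific J. Math. 127
(1987), 353--371.

\bibitem[MR1]{MR1} R.A.E. Mendes, M. Radeschi, Laplacian algebras, manifold submetries and
the Inverse Invariant Theory Problem. arXiv:1908.05796.

\bibitem[MR2]{MR2} R.A.E. Mendes, M. Radeschi, Maximality of Laplacian algebras, with
applications to invariant theory. arXiv:2012.07914.

\bibitem[ReV]{ReV} C. Rentzsch, M. Voit, L\'evy processes on commutative hypergroups.
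Contemp. Math. 261 (2000), 83--105.

\bibitem[RY]{RY} D. Revuz, M. Yor, Continuous Martingales and Brownian Motion. 3rd ed.,
Springer, 1999.

\bibitem[R]{R} M. R\"osler, Bessel convolutions on matrix cones. Compos. Math. 143
(2007), 749--779.

\bibitem[RV]{RV} M. R\"osler, M. Voit, Dunkl theory, convolution algebras, and related
Markov processes. arXiv:2609.26394.

\bibitem[Sc]{Sc} A. Schrijver, Tensor subalgebras and first fundamental theorems in
invariant theory. J. Algebra 319 (2008), 1305--1319.

\bibitem[Si]{Si} L. Simon, Schauder estimates by scaling. Calc. Var. Partial Differential
Equations 5 (1997), 391--407.

\bibitem[Sm]{Sm} J.D.H. Smith, Association schemes, superschemes, and relations invariant
under permutation groups. European J. Combin. 15 (1994), 285--291.

\bibitem[U]{U} K. Urbanik, Generalized convolutions. Studia Math. 23 (1964), 217--245.

\bibitem[V]{V} M. Voit, Bessel convolutions on matrix cones: Algebraic properties and
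random walks. J. Theoret. Probab. 22 (2009), 741--771; arXiv:math/0603017.

\bibitem[Z]{Z} H. Zeuner, One-dimensional hypergroups. Adv. Math. 76 (1989), 1--18.

\end{thebibliography}

\end{document}
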